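# The Oracle Property of LASSOplus up to Square-Root Sparsity with Application to the Horseshoe

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ratkovic and Tingley (2017) state an Oracle Property for their Bayesian estimator, LASSOplus, when the number of covariates $K$ and the sample size $N$ satisfy $K^2/N\to0$. We show that the governing quantity is instead $s^2/r$, where $s$ is the number of non-zero effects and $r$ is the stable rank of the design, typically of order $\min(N,K)$. When this ratio vanishes, up to logarithms, the posterior of the non-zero effects merges in total variation with that of an oracle who knows the true model. Covariates may be correlated, $K$ may grow exponentially in a power of $N$, and neither the sparsity nor the error variance is known. With the threshold inflation used in the original analysis, all other effects are set to zero. The condition on $s^2/r$ is sharp up to logarithms, and the original claim can fail without sparsity. The normal approximation also holds for the horseshoe with its default half-Cauchy hyperprior.

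**Key Words:** Oracle Property, Bayesian LASSO, horseshoe, Bernstein–von Mises theorem, cluster expansion

## 1 Introduction

An experimenter who interacts every treatment with every moderator soon has more candidate effects than observations. Continuous shrinkage priors are a popular response, in part because they learn from the data how much to shrink. LASSOplus (Ratkovic and Tingley, 2017, hereafter RT) adds a threshold to such a prior, so that one fit both selects and estimates effects. Its main guarantee, RT's Proposition 3, is that it behaves like least squares on the true model whenever $K$ grows and $K^2/N\to0$.[^1] That condition excludes the settings in which shrinkage is most needed.

In this paper, we determine how far the guarantee extends. We make three contributions. First, with the prior left unchanged, we prove an Oracle Property that permits $K\gg N$ and describes the whole posterior. In particular, ordinary credible intervals for the non-zero effects have nominal asymptotic coverage. Second, we show that our sparsity condition is sharp up to logarithms, and that $K^2/N\to0$ alone is not sufficient. Third, we extend the result to the fully Bayesian horseshoe.

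To our knowledge, earlier Oracle results for continuous shrinkage priors in high dimensions either fix the global shrinkage in advance or assume an orthogonal or block-orthogonal design. The difficulty in removing both restrictions is that a learned level of shrinkage lets each posterior draw fit some noise. Under correlation, these spurious coefficients can reinforce one another and displace the true ones. We control them with a random-cluster argument.

Section 2 defines the target properties and reviews earlier work. Section 3 recalls the model, Section 4 states the results, and Section 5 concludes. Proofs are in the appendices.

[^1]: Numbers of RT's equations and propositions refer to their manuscript of October 20, 2016.

## 2 Variable Selection and Shrinkage

We observe a normal linear model with an intercept and a fixed design. As in RT, each column of $X$ is centered and has sum of squares $n=N-1$. After centering the outcome, we may write

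$$Y=X\beta^o+\sigma_o\epsilon,\qquad \epsilon\sim\mathcal N(0,I_n).$$

Let $S$ be the support of $\beta^o$, let $s=|S|\ge1$, and let $\beta_{\min}=\min_{k\in S}|\beta^o_k|$. Put

$$Z=X/\sqrt n,\qquad r=K/\|Z\|_{op}^2,\qquad L=\log\{NK(1+\|\beta^o\|_\infty/\sigma_o)\}.$$

The number $r$ is the stable rank of the design, and $r\le\min(n,K)$. All limits are taken as $N\to\infty$.

### 2.1 Two Forms of the Oracle Property

Let $\widehat\beta^{or}$ be least squares on $X_S$, with standard deviations $\mathrm{sd}_k$. The oracle posterior is

$$\Pi^{or}=\mathcal N\big(\widehat\beta^{or},\ \sigma_o^2(X_S^\top X_S)^{-1}\big).$$

**Definition 1** *An estimator $\widehat\beta$ has the* **Oracle Property** *if its support is $S$ with probability tending to one and $\max_{k\in S}|\widehat\beta_k-\widehat\beta^{or}_k|/\mathrm{sd}_k\to0$ in probability. A thresholded posterior draw has the* **Posterior Oracle Property** *if the total variation distance between its law given $Y$ and $\Pi^{or}\otimes\delta_0$ tends to zero in probability. Here $\delta_0$ is the point mass at zero on $S^c$.*

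The first property gives the normal limit of Fan and Li (2001) for every subvector of fixed length. The second implies the first for the coordinatewise posterior median. It also gives nominal asymptotic coverage to equal-tailed credible intervals for any linear combination of the non-zero effects.

### 2.2 Existing Results

**Methods with exact zeros.** Oracle theory for $K\gg N$ is well developed for concave penalties (Zhang, 2010; Fan and Lv, 2011) and for priors with a point mass at zero (Castillo, Schmidt-Hieber and van der Vaart, 2015). Some of these results allow larger $s$ than ours. Proposition 2 shows that the LASSOplus posterior cannot match them in this respect.

**Continuous priors with fixed shrinkage.** Tang et al. (2018) prove an Oracle Property for orthogonal designs. The closest result to ours is that of Song and Liang (2023), who obtain a total variation approximation for correlated designs with $K\ge N$. Their global scale is fixed, and is so small that a prior draw typically has no appreciable coefficient. For polynomial tails, Corollary 3.1 of their preprint requires $\beta_{\min}\gg s^{3/2}\sqrt{\log K/N}$.

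We let the scale be learned and, up to logarithms, reduce $s^{3/2}$ to $s^{1/2}$. For effects of constant size and $r\asymp N$, the admissible sparsity rises from about $N^{1/3}$ to about $N^{1/2}$. The price is a condition on the stable rank and higher powers of $\log K$.

**Continuous priors with learned shrinkage.** Van der Pas, Szabó and van der Vaart (2017) study normal means, and Paul, Ghosh and Chakrabarti (2024) prove an Oracle Property for block-orthogonal designs. For orthogonal designs, Wakayama (2026) shows that the default horseshoe incurs risk of order $s$ at the zero coefficients, and finds a square-root sparsity limit for inference on the error variance. The limit we find concerns the coefficients and arises from correlation.

## 3 The LASSOplus Model

**The hierarchy.** With $\rho>0$ fixed and $\Pr(\sigma^2)\propto1/\sigma^2$, the model is

$$\begin{aligned}
Y\mid\beta,\sigma&\sim\mathcal N(X\beta,\sigma^2I_n), &\qquad \beta_k\mid\lambda,w_k,\sigma&\sim DE(\lambda w_k/\sigma),\\
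\lambda^2&\sim\mathrm{Gamma}\big(K(\sqrt N-1),\rho\big), & \Pr(w_k\mid\gamma)&=\frac{\exp(-w_k^\gamma)}{\Gamma(1+1/\gamma)},\qquad\gamma\sim\exp(1).
\end{aligned}$$

Here $DE(b)$ has density $(b/2)e^{-b|x|}$ and $\rho$ is a rate. We write $\Pi(\cdot\mid Y)$ for the posterior, and $\mathbb P,\mathbb E$ for the joint law of the data and one posterior draw.

**The estimator.** Each draw is thresholded as

$$\beta_k^{plus}=\beta_k\,\mathbf 1\big(|X_k^\top(Y-X_{-k}\beta_{-k})|\ge\lambda w_k\sigma_{sp}\big).\tag{1}$$

The point estimate $\widehat\beta^{plus}$ is the coordinatewise posterior median of $\beta^{plus}$.

**The inflated variance.** The quantity $\sigma_{sp}$ enters only through (1). RT's analysis takes it to be of order $N^\alpha\sigma$, with default $\alpha=1/4$. Their sampler, equations (27) and (41), draws $\sigma^2$ and $\sigma^2_{sp}$ by dividing a common quantity by chi-squared variables. As $K\to\infty$, this gives

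$$\frac{\sigma_{sp}^2}{\sigma^2}=\frac{N+K}{N^{1-2\alpha}+K}\,\{1+o_{\mathbb P}(1)\}.\tag{2}$$

The two descriptions agree only when $K\lesssim N^{1-2\alpha}$. We treat a general inflation factor, which covers both.

## 4 Statistical Properties of LASSOplus

We use four assumptions. Only the last involves the threshold.

**Assumption 1 (Design)** *For a fixed $\phi\in(0,1]$, the smallest eigenvalue of $Z_T^\top Z_T$ is at least $\phi^2$ whenever $|T|\le sL^2$.*

**Assumption 2 (Sparsity)** $s^2L^6=o(r)$.

**Assumption 3 (Effect size)** $sL^3=o(N\beta_{\min}^2/\sigma_o^2)$.

**Assumption 4 (Inflation)** *For a deterministic sequence $R\ge2$, we have $\mathbb P(R\le\sigma_{sp}/\sigma\le2R)\to1$ and $R\log(2s)=o(N\beta_{\min}^2/\sigma_o^2)$.*

For example, suppose the rows of the design are independent and uniformly sub-Gaussian, with a common covariance whose eigenvalues are bounded above and below. Then, with probability tending to one, $r\asymp\min(N,K)$ and Assumption 1 follows from Assumption 2 (Vershynin, 2012, Theorem 5.39, with a union bound).

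### 4.1 Preliminary Results

We work on the scale of $t$-statistics. Define

$$\theta=\frac{\sqrt n\beta}{\sigma},\quad\theta^o=\frac{\sqrt n\beta^o}{\sigma_o},\quad\kappa=\frac{\sigma_o}{\sigma},\quad u_k=\frac{\lambda w_k}{\sqrt n},\quad a=\frac{\sqrt n}{\lambda},\quad t=\frac1\gamma,\quad\tau=\frac{a}{\Gamma(1+t)}.$$

The prior concentrates $a$ near $a_0=\{\rho(\sqrt N+1)/K\}^{1/2}$. Given the hyperparameter $\omega=(a,t)$, the $\theta_k$ are independent with a common density $g_\omega$. Write $H_\omega(x)=\Pr(|\theta_k|>x\mid\omega)$.

**Lemma 1** *The LASSOplus prior has the following two properties.*

*(P1) Each $g_\omega$ is even and positive. On $(0,\infty)$, $g_\omega(x)$ is non-increasing and $x^2g_\omega(x)$ is non-decreasing.*

*(P2) For a constant $C$, with prior probability at least $e^{-CL}$, both $H_\omega(1)\le C/K$ and $g_\omega(e^L)\ge e^{-CL}$.*

*Moreover,*

$$\frac{\tau}{4e^2\max(a,|x|)^2}\le g_\omega(x)\le\frac{\tau}{2x^2},\qquad\frac{\tau}{e^2\max(a,1)}\le H_\omega(1)\le\tau.\tag{3}$$

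**Proof:** *See Appendix A.*

The prior thus has Cauchy tails, and the decay parameter $\gamma$ controls their scale $\tau$. The next lemma shows that the data push this scale down to the sparse range.

**Lemma 2** *Under Assumptions 1–3, for any prior satisfying (P1) and (P2), there are $q\asymp sL/K$, $x_0\asymp\sqrt L$, and an event $\mathcal E$ with $\mathbb P(\mathcal E)\to1$ on which*

$$H_\omega(x_0)\le q,\qquad\|\theta-\kappa\theta^o\|_2^2\lesssim sL^3,\qquad|\kappa-1|\lesssim\sqrt{sL^3/n}.$$

**Proof:** *See Appendix B.*

Our main tool says that the posterior of any set of null coefficients, averaged over the data, is bounded by a product measure.

**Lemma 3** *In the setting of Lemma 2, let $f\ge0$ and $F$ satisfy $f(x,\omega)g_\omega(x)\le F(x)$ whenever $H_\omega(x_0)\le q$. Then, for every $J\subseteq S^c$,*

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{k\in J}f(\theta_k,\omega)\Big]\le\Big(C\int F(x)e^{-cx^2/L}\,dx\Big)^{|J|},$$

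*where $c,C>0$ do not depend on $N$, $J$, $f$ or $F$.*

**Proof:** *See Appendix C.*

### 4.2 Oracle Property for LASSOplus

We now state the main result.

**Proposition 1 (Oracle Property of LASSOplus)** *Suppose Assumptions 1–3 hold.*

1. *$\|\Pi(\beta_S\in\cdot\mid Y)-\Pi^{or}\|_{TV}\to0$ in probability.*
2. *If Assumption 4 holds and $L(L+a_0)=o(R)$, then $\widehat\beta^{plus}$ has the Oracle Property.*
3. *If Assumption 4 holds and $sL^3(1+a_0)=o(R^2)$, then $\beta^{plus}$ has the Posterior Oracle Property.*

**Proof:** *See Appendix D.*

The conditions simplify for effects of constant size.

**Corollary 1** *Suppose Assumptions 1 and 2 hold and the non-zero $|\beta_k^o|/\sigma_o$ are bounded away from zero and infinity.*

1. *If $\sigma_{sp}=N^\alpha\sigma$ with $1/4\le\alpha<1$, both properties in Definition 1 hold, with no further restriction on $K$.*
2. *If $\sigma_{sp}$ comes from RT's sampler with $\alpha=1/4$, the Oracle Property holds when $K\log^4N=o(N)$. The Posterior Oracle Property holds when $sK\log^3N=o(N)$.*

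**Proof:** Assumption 2 gives $sL^3=o(\sqrt N)$ and $sL^3a_0=o(N^{1/4})$. This yields Assumption 3 and the first claim. For the second, $L\asymp\log N$, and (2) gives $R^2\asymp\min(\sqrt N,N/K)$. Substitute into Proposition 1, noting that $a_0\lesssim1$ when $K\ge\sqrt N$. ∎

For sparse models, the sampler as published therefore tolerates $K$ nearly as large as $N$. Setting $\sigma_{sp}=N^{1/4}\sigma$ allows $K=\exp(N^b)$ for any $b<1/6$, subject to Assumption 2.

Part 3 of Proposition 1 also gives an Oracle Inequality with no $\log K$ factor. Under $\mathbb P$, the law of $\|X(\beta^{plus}-\beta^o)\|_2^2/\sigma_o^2$ is within $o(1)$ of that of $2\chi^2_s$. Hence $N^{-1}\|X(\beta^{plus}-\beta^o)\|_2^2=O_{\mathbb P}(\sigma_o^2s/N)$.

### 4.3 Limits of the Oracle Property

Call a design *paired* if $Z$ has orthonormal columns, except for some disjoint pairs with inner product $3/5$. Each pair has one member in $S$ and one outside. Such a design satisfies Assumption 1 and has $r\asymp K$.

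**Proposition 2** *Take a paired design with $K\le n/2$, let $\beta^o_k=\sigma_o$ on $S$, and suppose Assumption 4 holds.*

1. *Suppose there are $s$ pairs, $K\ge\sqrt N$, and $L\le s\le K^{2/3}$. If $rL^2=o(s^2)$, then $\|\Pi(\beta_S\in\cdot\mid Y)-\Pi^{or}\|_{TV}\to1$ in probability.*
2. *For the same designs, if $R^2=o(s)$, then $\Pi(\beta^{plus}_{S^c}=0\mid Y)\to0$ in probability.*
3. *Suppose instead that $s=K-1$, there is one pair, $L=o(K)$, and $K^2=o(N)$. For the paired index $i\in S$,*
$$(\widehat\beta_i^{plus}-\beta_i^o)/\mathrm{sd}_i\xrightarrow{d}\mathcal N(0,25/16).$$

**Proof:** *See Appendix E.*

Part 1 shows that Assumption 2 is sharp up to a power of $L$. Part 2 does the same for the condition on $R$ in the Posterior Oracle Property, when $K\ge\sqrt N$.

Part 3 shows that the efficiency claim in RT's Proposition 3 needs a sparsity condition, so no correct theorem can contain that claim as stated. Their argument leads to the variance of least squares on all $K$ covariates, which exceeds the oracle variance under correlation.

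### 4.4 Extension to the Horseshoe

Part 1 of Proposition 1 uses only (P1) and (P2). Consider the horseshoe of Carvalho, Polson and Scott (2010), in which $\beta_k\sim\mathcal N(0,\sigma^2\lambda_0^2\lambda_k^2)$, the scales $\lambda_0,\dots,\lambda_K$ are independent standard half-Cauchy, and $\Pr(\sigma^2)\propto1/\sigma^2$.

**Proposition 3** *Under Assumptions 1–3, part 1 of Proposition 1 holds for the horseshoe. If also $L\asymp\log(NK)$, then setting to zero every $\beta_k$ with $|\beta_k|\le\sigma\{\log(NK)\}^{3/2}/\sqrt n$ gives the Posterior Oracle Property.*

**Proof:** *See Appendix D.*

## 5 Conclusion

LASSOplus reproduces the oracle posterior when the number of true effects is below the square root of the stable rank, up to logarithms. Above that level it can fail to do so, even in well-conditioned designs. When $K$ is comparable to $N$ or larger, the published sampler no longer inflates the threshold without bound, and our selection guarantees require setting $\sigma_{sp}$ directly.

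Three questions remain open. Our proofs assume normal errors. A logarithmic gap separates Propositions 1 and 2. Finally, the square-root limit concerns the whole posterior, and individual coefficients may remain efficient at higher sparsity.

## A Preliminaries

By scale equivariance we take $\sigma_o=1$, so $Y=Z\theta^o+\epsilon$. Put $\theta_{\min}=\sqrt n\beta_{\min}$. Unlabeled norms are Euclidean, $N$ is large, and the positive constants $c,C$ may change from line to line. We often drop the subscript $\omega$. Assumption 2 implies $sL^3=o(\sqrt n)$ and $sL^3=o(\sqrt K)$.

### A.1 Proof of Lemma 1

Given $\omega$, $u_k$ has the decreasing density $h(u)=\tau\exp\{-(au)^{1/t}\}$, and

$$g(x)=\int_0^\infty\frac u2e^{-u|x|}h(u)\,du,\qquad H(x)=\int_0^\infty e^{-ux}h(u)\,du.$$

For $x>0$ we have $x^2g(x)=\frac12\int_0^\infty ve^{-v}h(v/x)\,dv$, which gives (P1). The upper bounds in (3) follow from $h\le\tau$. The lower bounds follow from $h\ge\tau/e$ on $(0,1/a]$, by integrating over $u\le1/\max(a,|x|)$ and $u\le1/\max(a,1)$ respectively.

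The Chernoff bound for the gamma distribution gives

$$\Pr(a\notin[a_0/2,2a_0])\le2e^{-cK\sqrt N},\tag{4}$$

and this interval lies in $[e^{-L},e^L]$. Let $t_0\ge1$ solve $\Gamma(1+t_0)=e^{2L}$, so $t_0\lesssim L$. With prior probability at least $c/L^2$, $a$ lies in the interval and $t\in[t_0,t_0+1]$. In that case $e^{-3L}/(1+t_0)\le\tau\le1/K$, and (P2) follows from (3). ∎

### A.2 Elementary bounds

Under (P1), $H(x)=2\int_x^\infty y^2g(y)\,y^{-2}dy\ge2xg(x)$ for $x>0$. Also $g(x+\Delta)\ge g(|x|+|\Delta|)\ge g(x)(1+|\Delta|/|x|)^{-2}$. Therefore

$$2xg(x)\le H(x),\qquad xH(x)\text{ is non-decreasing},\qquad g(x+\Delta)\ge g(x)e^{-2|\Delta|/|x|}.\tag{5}$$

Next, let $\mu_k$ be even finite measures, $b$ a vector, and $G$ a positive semidefinite matrix with diagonal entries at most one. Jensen's inequality over the signs of the coordinates gives

$$\int e^{b^\top x-x^\top Gx/2}\prod_k\mu_k(dx_k)\ge\prod_k\int e^{-x^2/2}\mu_k(dx).\tag{6}$$

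We use this together with

$$\int_{-1}^1e^{-x^2/2}g(x)\,dx\ge1-\int\min(1,x^2)g(x)\,dx=1-\int_0^12xH(x)\,dx\ge1-2H(1).\tag{7}$$

### A.3 From prior to posterior

Let $\widetilde\epsilon=\kappa Y-Z\theta$ be the standardized residual. Let $M$ be the law under which $(\omega,\theta)$ follows the prior $\pi$ and $\widetilde\epsilon\sim\mathcal N(0,I_n)$ independently. The next lemma is a scale-invariant form of the usual prior mass argument (Ghosal and van der Vaart, 2017, ch. 8). Its use of symmetry follows Castillo, Schmidt-Hieber and van der Vaart (2015).

**Lemma 4** *Under (P1) and (P2), with $K\to\infty$, there is a constant $C_0$ such that $\mathbb P(\mathcal B)\le e^{C_0sL}M(\mathcal B)$ for every event $\mathcal B$ determined by $(\omega,\theta,\widetilde\epsilon)$.*

**Proof:** The posterior is proportional to

$$\kappa^{n-1}e^{-\|\kappa Y-Z\theta\|^2/2}\,d\kappa\,\pi(d\omega,d\theta).$$

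Put $W=Z\theta+\widetilde\epsilon$. In polar coordinates, this display is the conditional law under $M$ given $W/\|W\|=Y/\|Y\|$, with $W=\kappa Y$. It therefore suffices to show that the $M$-density of $W$ is everywhere at least $e^{-C_0sL}$ times the true density of $Y$.

At a point $y$, the ratio of these densities is

$$\int\exp\{(y-Z\theta^o)^\top Zv-\|Zv\|^2/2\}\,d\pi,\qquad v=\theta-\theta^o.$$

Restrict to $\omega$ as in (P2) and to $\|v\|_\infty\le1$. Since $|\theta^o_k|+1\le e^L$, each prior factor on $S$ is at least the constant $e^{-CL}$. By (6) and (7), the ratio is at least $e^{-CL}e^{-CsL}(1-2C/K)^K$. ∎

For LASSOplus, (4) and Lemma 4 give $\mathbb P(a_0/2\le a\le2a_0)\to1$ whenever $L=o(\sqrt N)$.

### A.4 Partialling out the true effects

Let $P$ project onto the span of $Z_S$. Define

$$\widetilde Z=(I-P)Z_{S^c},\quad G=\widetilde Z^\top\widetilde Z,\quad\xi=\widetilde Z^\top\epsilon,\quad B=(Z_S^\top Z_S)^{-1}Z_S^\top Z_{S^c}.$$

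Put $\widehat\theta=\sqrt n\widehat\beta^{or}$, $\vartheta=\theta_{S^c}$ and $\eta=\theta_S+B\vartheta$. Then

$$\|\kappa Y-Z\theta\|^2=\|Z_S(\eta-\kappa\widehat\theta)\|^2+\|\kappa(I-P)\epsilon-\widetilde Z\vartheta\|^2.\tag{8}$$

Under Assumption 1, the columns of $B$ have norm at most $1/\phi$. As a Schur complement, $G_{TT}$ has smallest eigenvalue at least $\phi^2$ when $s+|T|\le sL^2$. By Cauchy–Schwarz,

$$\max_k\sum_l|G_{kl}|\le\sqrt K\|Z\|_{op}=K/\sqrt r.\tag{9}$$

## B Locating the Posterior

We prove Lemma 2. Let $\mathcal E_0$ be the event that

$$\|Z^\top\epsilon\|_\infty\le2\sqrt L,\quad\|\xi\|_\infty\le2\sqrt L,\quad\big|\|\epsilon\|-\sqrt n\big|\le\sqrt L,\quad\|(I-P)\epsilon\|\ge\tfrac23\sqrt n.$$

Gaussian tail bounds give $\mathbb P(\mathcal E_0)\to1$.

Let $d=\lceil C_1sL\rceil$, $q=2d/(K-s)$ and $x_0=48\sqrt L/\phi^2$. The exceptional events below have $M$-probability at most $Ce^{-cd}$, with $c$ an absolute constant. We choose $C_1$ so large that Lemma 4 makes their $\mathbb P$-probability vanish.

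**Typical prior draws.** Define $x_\omega$ by $H_\omega(x_\omega)=q$, and let $T=\{k\notin S:|\theta_k|>x_\omega\}$. Under $M$ and given $\omega$, $|T|$ is binomial with mean $2d$. The variables $\min(|\theta_k|/x_\omega,1)$ are independent, and by (5) each has mean at most $\int_0^1\min(1,q/y)\,dy\le qL$. Chernoff and Gaussian bounds show that, outside an exceptional event,

$$d\le|T|\le4d,\qquad\sum_{k\notin S\cup T}|\theta_k|\le4dLx_\omega,\qquad\big|\|\widetilde\epsilon\|-\sqrt n\big|\le\sqrt d.\tag{10}$$

Outside another, the projection of $\widetilde\epsilon$ onto the span of $Z\theta$ and $Z\theta^o$ has norm at most $\sqrt d$.

**Bounding the global scale.** Let $V=(I-P)(Z\theta+\widetilde\epsilon)$. Under $\mathbb P$ we have $V=\kappa(I-P)\epsilon$, so on $\mathcal E_0$,

$$\|\widetilde Z^\top V\|_\infty\le3\sqrt{L/n}\,\|V\|.\tag{11}$$

We show that (10), (11) and $x_\omega>x_0$ hold together with $M$-probability at most $e^{-d}$.

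Write $V=\widetilde Z_T\theta_T+V_0$. By (10), $\|V_0\|\le4dLx_\omega+2\sqrt n$. By (11), the projection of $V$ onto the span of $\widetilde Z_T$ has norm at most $6\phi^{-1}\sqrt{dL/n}\,\|V\|\le\|V\|/2$. The orthogonal component has norm at most $\|V_0\|$, so $\|V\|\le2\|V_0\|$. Hence

$$\|G_{TT}\theta_T+\widetilde Z_T^\top V_0\|_\infty\le6\sqrt{L/n}\,\|V_0\|.$$

Condition on $\omega$, $T$, $\theta_{T^c}$ and $\widetilde\epsilon$, which determine $V_0$ and whether (10) holds. The last display confines $\theta_T$ to a set of volume at most $(12\phi^{-2}\sqrt{L/n}\,\|V_0\|)^{|T|}$. By (5), its conditional density is at most $(2x_\omega)^{-|T|}$. For $x_\omega>x_0$, the conditional probability is therefore at most

$$\Big\{\frac6{\phi^2}\Big(\frac{4dL^{3/2}}{\sqrt n}+\frac{2\sqrt L}{x_0}\Big)\Big\}^{|T|}=\{\tfrac14+o(1)\}^{|T|}\le e^{-d}.$$

Let $\mathcal E$ be the event that $\mathcal E_0$, (10), the projection bound on $\widetilde\epsilon$, and $x_\omega\le x_0$ all hold. Then $\mathbb P(\mathcal E)\to1$, and $H_\omega(x_0)\le q$ on $\mathcal E$.

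**Bounding the coefficients.** We use Maurey's sampling argument, as in Oliveira (2016). Let $m=\lfloor sL^2\rfloor$. Given $v\ne0$, let $v'$ be the average of $m$ independent vectors, each equal to $\|v\|_1\mathrm{sgn}(v_k)$ times the $k$th basis vector with probability $|v_k|/\|v\|_1$. Assumption 1 gives $v'^\top(Z^\top Z-\phi^2I)v'\ge0$. Taking expectations,

$$\phi^2\|v\|^2\le\|Zv\|^2+\|v\|_1^2/(m-1).\tag{12}$$

Work on $\mathcal E$, and take $v=\theta-\kappa\theta^o$ and $D=\|Zv\|$. By (10), $\|v\|_1\lesssim\sqrt{sL}\,\|v\|+sL^{5/2}$. Since $sL/m\to0$, (12) yields

$$\|v\|\lesssim D+\sqrt{sL^3},\qquad\|v\|_1\lesssim\sqrt{sL}\,D+sL^{5/2}.$$

The identity $Zv=\kappa\epsilon-\widetilde\epsilon$ gives $\kappa\lesssim1+D/\sqrt n$, and also

$$D^2\le2\kappa\sqrt L\|v\|_1+\sqrt d\,D\lesssim(1+D/\sqrt n)(\sqrt s\,LD+sL^3).$$

Because $sL^3=o(\sqrt n)$, it follows that $D^2\lesssim sL^3$, and so $\|v\|^2\lesssim sL^3$. Finally, $|\kappa-1|\,\|\epsilon\|\le D+\sqrt d+\sqrt L$. ∎

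We record three consequences. On $\mathcal E$, Assumptions 2 and 3 give

$$|\kappa-1|\le1/L,\qquad\mathrm{sgn}(\theta^o_i)\,\theta_i\ge\theta_{\min}/2\quad(i\in S).\tag{13}$$

By (5), whenever $H_\omega(x_0)\le q$,

$$|x|g_\omega(x)\le H_\omega(|x|)\le\overline H(x):=\min\{1,\ q(1+x_0/|x|)\}.\tag{14}$$

In particular $H_\omega(1)\lesssim q\sqrt L\to0$. Lastly, splitting the integral at $|x|=x_0$ and using $\log(1/q)\le L$ shows that, for any fixed $c>0$,

$$\int\overline H(x)e^{-cx^2/L}\,dx\lesssim qL^{3/2}.\tag{15}$$

## C The Cluster Bound

We prove Lemma 3. The random bonds are a version of the construction of Edwards and Sokal (1988), and the sum over trees is standard in cluster expansions (Friedli and Velenik, 2017, ch. 5). Their use here is to detach a cluster's likelihood ratio from the other coefficients, so that it can be averaged over the noise.

**Bonds.** Condition on $Y,\kappa,\omega,\eta$. By (8), $\vartheta$ has density proportional to

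$$p(\vartheta)=\Psi(\vartheta)\,\Lambda_{S^c}(\vartheta)\prod_{k\notin S}g(\vartheta_k),$$

where

$$\Psi(\vartheta)=\prod_{i\in S}g\big(\eta_i-(B\vartheta)_i\big),\qquad\Lambda_A(\vartheta)=\exp\big(\kappa\xi_A^\top\vartheta_A-\tfrac12\vartheta_A^\top G_{AA}\vartheta_A\big).$$

Given $\vartheta$, join each pair $\{k,l\}\subseteq S^c$ independently with probability $1-\min\{1,\exp(G_{kl}\vartheta_k\vartheta_l)\}$. This probability is at most $|G_{kl}\vartheta_k\vartheta_l|$. Let $\mathcal A$ be the union of the connected components that meet $J$.

Fix $A\supseteq J$ and write $A'=S^c\setminus A$. If $\mathcal A=A$, then no bond joins $A$ to $A'$. In addition, the bonds contain a spanning forest of $A$ in which each tree has exactly one vertex of $J$. Let $Q_A$ be the sum, over such forests, of the product of $|G_{kl}\vartheta_k\vartheta_l|$ over the edges. Then

$$\Pr(\mathcal A=A\mid\vartheta)\le Q_A\exp(\vartheta_A^\top G_{AA'}\vartheta_{A'}).$$

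The exponential cancels the cross term in the likelihood:

$$p(\vartheta)\Pr(\mathcal A=A\mid\vartheta)\le\Psi(\vartheta)\,Q_A\,\Lambda_A\,\Lambda_{A'}\prod_{k\notin S}g(\vartheta_k).\tag{16}$$

**Normalization.** Take $\vartheta$ for which $\mathcal E$ holds, and replace $\vartheta_A$ by any $x\in[-1,1]^A$. This moves $\theta_S=\eta-B\vartheta$ by at most $\sqrt s\,\phi^{-1}\sum_{k\in A}(1+|\vartheta_k|)$ in $\ell_1$ norm. Assumption 3 gives $4\sqrt s/(\phi\theta_{\min})\le L^{-1/2}$. By (5) and (13),

$$\Psi(x,\vartheta_{A'})\ge\Psi(\vartheta)\prod_{k\in A}e^{-(1+|\vartheta_k|)/\sqrt L}.$$

Apply (6) with $b=\kappa\xi_A-G_{AA'}\vartheta_{A'}$, and then (7) with $H(1)\le1/4$. We obtain

$$\int p(x,\vartheta_{A'})\,dx\ge\Psi(\vartheta)\,\Lambda_{A'}\prod_{l\in A'}g(\vartheta_l)\prod_{k\in A}\tfrac12e^{-(1+|\vartheta_k|)/\sqrt L}.$$

Divide (16) by this bound. On $\mathcal E$, the conditional density of $\vartheta_A$ given also $\vartheta_{A'}$, multiplied by $\Pr(\mathcal A=A\mid\vartheta)$, is at most

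$$Q_A\,\Lambda_A\prod_{k\in A}2g(\vartheta_k)e^{(1+|\vartheta_k|)/\sqrt L}.\tag{17}$$

**Averaging over the noise.** On $\mathcal E$ we have

$$\vartheta_A^\top G_{AA}\vartheta_A\ge\phi^2\|\vartheta_A\|^2-CL|A|.$$

If $s+|A|\le sL^2$, this follows from Assumption 1. Otherwise $|A|\ge sL^2/2$, and it follows from $\|\vartheta\|^2\lesssim sL^3$.

Define

$$\Lambda_A^*=\exp\big\{(1-L^{-1})\xi_A^\top\vartheta_A-\tfrac12(1-L^{-1})^2\vartheta_A^\top G_{AA}\vartheta_A\big\}.$$

Since $\xi\sim\mathcal N(0,G)$, this has mean one for every fixed $\vartheta_A$. On $\mathcal E$, the bounds $|\kappa-1|\le1/L$ and $\|\xi\|_\infty\le2\sqrt L$ give

$$\Lambda_A\le\Lambda_A^*\prod_{k\in A}\exp\Big(C+\frac{4|\vartheta_k|}{\sqrt L}-\frac{\phi^2\vartheta_k^2}{2L}\Big).$$

Insert this into (17) and multiply by $\prod_{k\in J}f(\vartheta_k,\omega)$. Bound $fg$ by $F$ on $J$, and bound $g$ by (14) on $A\setminus J$. The result no longer depends on $\kappa,\omega,\eta$ or $\vartheta_{A'}$, and it depends on the data only through $\Lambda_A^*$. Put $\chi(x)=C\exp\{5|x|/\sqrt L-\phi^2x^2/(2L)\}$. Tonelli's theorem gives

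$$\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{k\in J}f(\theta_k,\omega)\Big]\le\sum_{A\supseteq J}\int Q_A(x)\prod_{k\in J}F(x_k)\chi(x_k)\prod_{l\in A\setminus J}\frac{\overline H(x_l)\chi(x_l)}{|x_l|}\,dx.\tag{18}$$

**Summing over trees.** Give a tree on a subset of $S^c$ the weight $\prod|G_{kl}x_kx_l|$, the product running over its edges. Fix the value $x$ at its root, and integrate every other vertex against $\overline H(y)\chi(y)\,dy/|y|$. Let $U_{k,j}(x)$ be the total weight of trees with root $k$ and depth at most $j$.

We claim that $U_{k,j}(x)\le e^{|x|/\sqrt L}$. This holds for $U_{k,0}=1$. For the induction, choose the children of the root and drop the requirement that their subtrees be disjoint:

$$U_{k,j+1}(x)\le\prod_{l\ne k}\Big\{1+|G_{kl}x|\int\overline H(y)\chi(y)U_{l,j}(y)\,dy\Big\}\le\exp\Big(C|x|\,\frac K{\sqrt r}\,qL^{3/2}\Big).$$

The last step uses (9), (15) and $\chi(y)e^{|y|/\sqrt L}\le Ce^{-cy^2/L}$. By Assumption 2,

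$$KqL^{3/2}/\sqrt r\asymp sL^{5/2}/\sqrt r=o(L^{-1/2}),$$

which proves the claim. Dropping disjointness between the trees of a forest now bounds (18) by $\{\int F(x)\chi(x)e^{|x|/\sqrt L}dx\}^{|J|}$. This proves Lemma 3. ∎

## D The Oracle Property

The proof has three steps. We show that the fitted noise is nearly orthogonal to the true covariates, derive the normal approximation, and then analyze the threshold.

### D.1 The fitted noise

We use the following result.

**Theorem (Park and Pham, 2024, Theorem 1.2)** *There is an absolute constant $C_*$ with the following property. Let $0<p<1$, and let $T_p$ contain each element of a finite set independently with probability $p$. Let $\Phi(T)=\sup_v\sum_{k\in T}v_k$, where $v$ ranges over a family of non-negative vectors, and suppose $0<E\Phi(T_p)<\infty$. Then there is a family $\mathcal I$ of sets with $\sum_{I\in\mathcal I}p^{|I|}\le1/2$ such that every $T$ with $\Phi(T)\ge C_*E\Phi(T_p)$ contains a member of $\mathcal I$.*

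For $k\notin S$ let $b_k=PZ_k$, and set $\Phi(T)=\sup_{\|x\|\le1}\sum_{k\in T}|b_k^\top x|$.

**Lemma 5** *If a random set $T\subseteq S^c$ satisfies $\Pr(J\subseteq T)\le p^{|J|}$ for every $J$, then*

$$E\Phi(T)\lesssim\Delta:=pK/\sqrt r+\sqrt{psK/r}.$$

**Proof:** We have $\Phi(S^c)\le K/\sqrt r$ and $\sum_k\|b_k\|^2\le sK/r$. We may therefore assume that $0<p<1$ and that some $b_k\neq0$. Centering, symmetrization and the contraction principle (Ledoux and Talagrand, 1991) give

$$E\Phi(T_p)\le p\,\Phi(S^c)+4\Big(p\sum_k\|b_k\|^2\Big)^{1/2}\le4\Delta.$$

Put $\Delta'=4C_*\Delta$. The indices with $\|b_k\|>\Delta'$ contribute at most $p\sum_k\|b_k\|^2/\Delta'\lesssim\Delta$ to $E\Phi(T)$. Let $T'$ be the rest of $T$.

Suppose $\Phi(T')\ge2j\Delta'$, and take a maximizing $x$. Each term $|b_k^\top x|$ is at most $\Delta'$, so we can greedily extract $j$ disjoint subsets of $T'$, each with sum in $[\Delta',2\Delta')$. Thus $T$ contains $j$ disjoint members of $\mathcal I$. This has probability at most $(\sum_{I\in\mathcal I}p^{|I|})^j\le2^{-j}$. Summing over $j$ gives $E\Phi(T')\le4\Delta'$. ∎

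For $y>0$, let $T(y)=\{k\notin S:|\theta_k|>y\}$ on $\mathcal E$, and let $T(y)$ be empty otherwise. By Lemma 3 and (14), it satisfies the hypothesis of Lemma 5 with

$$p_y=C\int_{|x|>y}\frac{\overline H(x)}{|x|}e^{-cx^2/L}dx\lesssim\frac{q\sqrt L}{y}e^{-cy^2/L}.$$

By (15), $\int_0^\infty p_y\,dy\lesssim qL^{3/2}$. The last display gives $\int_0^\infty\sqrt{p_y}\,dy\lesssim\sqrt{qL}$. Since $\|PZ_{S^c}\vartheta\|\le\int_0^\infty\Phi(T(y))\,dy$ on $\mathcal E$,

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|PZ_{S^c}\vartheta\|\big]\lesssim\frac{KqL^{3/2}}{\sqrt r}+\sqrt{\frac{qLsK}{r}}\lesssim\frac{sL^{5/2}}{\sqrt r}\to0.\tag{19}$$

Also $Kp_y\to0$ at $y=C_2L$ for a large constant $C_2$. Hence

$$\mathbb P(\|\vartheta\|_\infty\le C_2L)\to1.\tag{20}$$

### D.2 The normal approximation

We prove part 1 of Proposition 1. Condition on $Y,\kappa,\omega,\vartheta$. By (8), the law $\Pi_c$ of $\theta_S$ is proportional to $\prod_{i\in S}g(\theta_i)$ times

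$$\nu=\mathcal N\big(\kappa\widehat\theta-B\vartheta,\ (Z_S^\top Z_S)^{-1}\big).$$

Let $\mathcal K=\{x:\mathrm{sgn}(\theta_i^o)x_i\ge\theta_{\min}/2\text{ for all }i\in S\}$. By (5), the function $\sum_i\log g(x_i)$ is Lipschitz on $\mathcal K$ with constant $\ell=4\sqrt s/\theta_{\min}\to0$. Extend it to an $\ell$-Lipschitz function $\psi$ on $\mathbb R^s$, and let $\nu_\psi$ be the probability measure proportional to $e^\psi\nu$.

By Gaussian concentration, $\psi-\int\psi\,d\nu$ is sub-Gaussian under $\nu$ with variance proxy $\ell^2/\phi^2$. Hence $\|\nu_\psi-\nu\|_{TV}\to0$, uniformly in the conditioning variables.

The measures $\Pi_c$ and $\nu_\psi$ have the same conditional law given $\mathcal K$, so

$$\|\Pi_c-\nu\|_{TV}\le\Pi_c(\mathcal K^c)+\nu(\mathcal K^c)+o(1).$$

The first term vanishes in probability by (13). For the second, note that $Z_SB\vartheta=PZ_{S^c}\vartheta$. By (19), a draw from $\nu$ lies within $O_{\mathbb P}(\sqrt s)=o_{\mathbb P}(\theta_{\min})$ of $\kappa\theta_S^o$. Since $\kappa\to1$, this term vanishes too.

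Under $\nu$, the vector $\sqrt n\beta_S=\theta_S/\kappa$ is normal with mean $\widehat\theta-B\vartheta/\kappa$ and covariance $\kappa^{-2}(Z_S^\top Z_S)^{-1}$. On $\mathcal E$, Pinsker's inequality bounds the distance from the corresponding law of $\beta_S$ to $\Pi^{or}$ by

$$C\|PZ_{S^c}\vartheta\|+C\sqrt s\,|\kappa-1|.$$

This vanishes in probability by (19) and Lemma 2. Averaging over $\kappa,\omega,\vartheta$ and using convexity of total variation proves part 1.

### D.3 Variable selection

Let $z_k=Z_k^\top(\kappa Y-Z_{-k}\theta_{-k})$. Rule (1) selects $k$ exactly when $|z_k|\ge u_k\sigma_{sp}/\sigma$.

Given $Y,\kappa,\omega,u$ and $\theta_{-k}$, the density of $\theta_k$ is proportional to $\exp\{-(x-z_k)^2/2-u_k|x|\}$. By monotone likelihood ratios, this law lies stochastically between $\mathcal N(z_k-u_k,1)$ and $\mathcal N(z_k+u_k,1)$. With probability at least $1-2Ke^{-2L}$, therefore,

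$$|\theta_k-z_k|\le u_k+2\sqrt L\quad\text{for all }k.\tag{21}$$

The implications below hold on the intersection of $\mathcal E$, (21), $\{R\le\sigma_{sp}/\sigma\le2R\}$ and $\{a\le2a_0\}$. The complement of this intersection does not depend on $k$ and has vanishing probability.

**Non-zero effects.** Suppose $i\in S$ is not selected. Then $|\theta_i|\le(2R+1)u_i+2\sqrt L$. Since $|\theta_i|\ge\theta_{\min}/2\ge4\sqrt L$, this forces $u_i|\theta_i|\ge\theta_{\min}^2/(20R)$.

Given $Y,\kappa,\theta,\omega$, the variable $u_i|\theta_i|$ has density proportional to $ve^{-v}h(v/|\theta_i|)$. Because $h$ decreases, it is stochastically smaller than a $\mathrm{Gamma}(2,1)$ variable. A union bound and Assumption 4 give

$$\mathbb P(\beta_S^{plus}\ne\beta_S)\le2s\exp\{-\theta_{\min}^2/(40R)\}+o(1)\to0.\tag{22}$$

**Zero effects.** If $k\notin S$ is selected, then (21) gives $u_k\le v(\theta_k)$, where $v(x)=2(|x|+2\sqrt L)/R$. Define

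$$f(x,\omega)=\mathbf 1(a\le2a_0)\Pr\{u_k\le v(x)\mid\theta_k=x,\omega\}.$$

The conditional law of $u_k$ is the same under the prior and the posterior. Since $h\le\tau$,

$$f(x,\omega)g_\omega(x)\le\tau v(x)^2/4.\tag{23}$$

For part 2, (3) and (23) give $f\lesssim L^2(L+a_0)^2/R^2\to0$ when $|x|\le C_2L$. With (20), this shows that $\max_{k\notin S}\Pi(\beta_k^{plus}\ne0\mid Y)\to0$ in probability. So, with probability tending to one, every median outside $S$ is zero.

By (22) and part 1, the medians on $S$ are uniformly within $o_{\mathbb P}(\mathrm{sd}_k)$ of $\widehat\beta_k^{or}$. They are non-zero with probability tending to one, because $\|\widehat\theta-\theta_S^o\|=O_{\mathbb P}(\sqrt s)=o_{\mathbb P}(\theta_{\min})$. This proves part 2.

For part 3, (3) and (14) give $\tau\lesssim(1+a_0)q\sqrt L$ whenever $a\le2a_0$ and $H_\omega(x_0)\le q$. Apply Lemma 3 and (23) with $J=\{k\}$, and sum over $k$:

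$$\mathbb P(\beta_{S^c}^{plus}\ne0)\le\frac{CK(1+a_0)q\sqrt L}{R^2}\int(|x|+2\sqrt L)^2e^{-cx^2/L}dx+o(1)\le\frac{CsL^3(1+a_0)}{R^2}+o(1).$$

Together with (22) and part 1, this proves part 3. ∎

### D.4 Proof of Proposition 3

Take $\omega=\sqrt n\lambda_0$, so that $g_\omega(x)=g_1(x/\omega)/\omega$. The reciprocal of a local scale has the decreasing density $h(u)=2/\{\pi(1+u^2)\}$. With $\varphi$ the standard normal density,

$$x^2g_1(x)=\int_0^\infty v\varphi(v)h(v/x)\,dv\qquad(x>0).$$

This is non-decreasing and bounded. As a normal scale mixture, $g_1$ is also even and decreasing on $(0,\infty)$, so (P1) holds.

The event $1/(2K)\le\omega\le1/K$ has prior probability at least $c/(K\sqrt n)$. On it, $H_\omega(1)\lesssim1/K$ and $g_\omega(e^L)\ge\omega g_1(1)e^{-2L}$. Thus (P2) holds.

Appendices B, C, D.1 and D.2 use nothing else about the prior, which proves the first claim. The second follows from (13) and (20), since $L\ll\{\log(NK)\}^{3/2}\ll\theta_{\min}$. ∎

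## E Failure of the Oracle Property

We prove Proposition 2. In all three parts, $\theta_i^o=\sqrt n$ on $S$, $L\asymp\log N$, and $L\le s\le N^{2/3}$. The columns of $Z_S$ are orthonormal, and the eigenvalues of $Z^\top Z$ lie in $[2/5,8/5]$.

### E.1 Locating the posterior

Let $P_0$ project onto the orthogonal complement of the columns of $Z$, which has dimension $n-K\ge n/2$. Let $Z^+=(Z^\top Z)^{-1}Z^\top$. From $Z(\theta-\kappa\theta^o)=\kappa\epsilon-\widetilde\epsilon$ we get

$$\kappa P_0\epsilon=P_0\widetilde\epsilon,\qquad\theta_S-\kappa\theta_S^o=\{Z^+(\kappa\epsilon-\widetilde\epsilon)\}_S.$$

By Gaussian concentration and Lemma 4, both $\big|\|P_0\widetilde\epsilon\|-\sqrt{n-K}\big|$ and $\|(Z^+\widetilde\epsilon)_S\|$ are at most $C\sqrt{sL}$ with probability tending to one. The same holds for $\epsilon$. Hence the event

$$\mathcal E'=\big\{|\kappa-1|\le C\sqrt{sL/n},\quad\sqrt n/2\le\theta_i\le2\sqrt n\ \ (i\in S),\quad a_0/2\le a\le2a_0\big\}$$

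has probability tending to one.

### E.2 A lower bound on the global scale

We weigh the gain from the true effects against the cost of the null ones. Wakayama (2026) uses such a balance for orthogonal designs.

In parts 1 and 2 we have $s/K=o(a_0)$, and we choose $t_*\in[1,CL]$ so that $\tau_*:=a_0/\Gamma(1+t_*)$ equals $s/K$. In part 3 we take $t_*=1$, so $\tau_*=a_0$. Let

$$\Omega_*=\{a_0/2\le a\le2a_0,\ \ t_*\le t\le t_*+1/L\}.$$

This set has prior probability at least $cL^{-3}$. On it, $\tau\asymp\tau_*$ and

$$\Big\{\int_{-1}^1e^{-x^2/2}g(x)\,dx\Big\}^{K-s}\ge e^{-Cs}.\tag{24}$$

In parts 1 and 2, (24) follows from (3) and (7). In part 3, the single factor is at least $c/a_0\ge e^{-Cs}$ by (3).

We claim that, for a small constant $\delta>0$,

$$\mathbb P(\tau>\delta\tau_*)\to1.\tag{25}$$

Define

$$I(\vartheta)=\int_0^\infty\kappa^{n-s-1}\exp\{-\|\kappa(I-P)\epsilon-\widetilde Z\vartheta\|^2/2\}\,d\kappa.$$

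By (3) and (8), integrating over $\eta$, the unnormalized posterior mass of $\mathcal E'\cap\{\tau\le\delta\tau_*\}$ is at most $(C\delta\tau_*/n)^s\int I(\vartheta)\,d\pi$. The ratio $I(\vartheta)/I(0)$ is a likelihood ratio for the direction of $(I-P)\epsilon$, so it has mean one. Markov's inequality gives $\int I(\vartheta)\,d\pi\le e^sI(0)$ with probability tending to one.

To bound the total mass from below, restrict to

$$\omega\in\Omega_*,\qquad\kappa\in[3/4,5/4],\qquad\|\eta-\kappa\widehat\theta\|_\infty\le1,\qquad\|\vartheta\|_\infty\le1.$$

With probability tending to one, $\|\theta_S\|_\infty\le2\sqrt n$ throughout this region, and this range of $\kappa$ carries at least half of $I(0)$. By (3), (6) and (24), the total mass is then at least $L^{-3}(c\tau_*/n)^sI(0)$. The ratio of the two masses is at most $L^3(C\delta)^s$, which proves (25).

### E.3 The three counterexamples

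In parts 1 and 2, we may now assume $\tau\gtrsim s/K$, $a\lesssim1$ and $|\kappa-1|L\to0$.

**Part 1.** For the $s$ paired null indices, the variables $5\xi_k/4$ are independent standard normals. Let $\zeta$ be the largest, attained at $k$, and let $i$ be the partner of $k$. Normal tail bounds give $e^{\zeta^2/2}\ge s/L$ and $0<\zeta\le2\sqrt L$ with probability tending to one. In particular $\zeta\to\infty$.

Put $z=\kappa\zeta$, $x=\theta_i-\kappa\widehat\theta_i$ and $y=4\theta_k/5$. Given $Y,\kappa,\omega$, the density of $(x,y)$ is proportional to

$$g(\kappa\widehat\theta_i+x)\,e^{-(x+3y/4)^2/2}\,g(5y/4)\,e^{zy-y^2/2}.$$

By (3), the first factor is of order $\tau/n$ for $|x|\le z+2$. We measure masses in units of $\tau/n$. The region $|y-z|\le1$, $|x+3y/4|\le1$ has mass at least $c\tau z^{-2}e^{z^2/2}$.

Split the region $|x|\le z/8$ according to whether $y\le1/z$, $1/z<y\le z/2$, or $y>z/2$. The three masses are at most

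$$C,\qquad C\tau z\,e^{3z^2/8},\qquad C\tau\,e^{z^2/2-z^2/32}.$$

The last bound holds because $x+3y/4\ge z/4$ there. The conditional probability of $|x|\le z/8$ is therefore at most

$$\frac{Cz^2}{\tau e^{z^2/2}}+Cz^3e^{-z^2/32}\le\frac{CKL^2}{s^2}+o(1)\to0.$$

This event is $\{\sqrt n|\beta_i-\widehat\beta_i^{or}|\le\zeta/8\}$, whose $\Pi^{or}$-probability tends to one. Part 1 follows.

**Part 2.** For the $K-2s$ unpaired null indices, $z_k=\kappa\xi_k$, and the $u_k$ are independent given $Y,\kappa,\omega$. With probability tending to one, at least $K/4$ of these indices have $1/4\le|z_k|\le4$. For each of them, $u_k$ has density proportional to $h(u)m_k(u)$, where

$$m_k(u)=\int\frac u2e^{-u|x|}e^{z_kx-x^2/2}\,dx.$$

We have $m_k\le e^8$, and $m_k(u)\ge cu$ for $u\le1$. Since $h\ge\tau/e$ on $(0,1/a]$ and $a\lesssim1$, the event $u_k\le1/(8R)$ has conditional probability at least $c\tau/R^2$. When $\sigma_{sp}\le2R\sigma$, this event implies that $k$ is selected. Hence

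$$\mathbb P(\beta^{plus}_{S^c}=0)\le\exp(-cs/R^2)+o(1)\to0.$$

**Part 3.** Here $a_0\to\infty$, and (25) implies $t\le C$ with probability tending to one. For such $\omega$ and any $x\ne0$,

$$|(\log g)'(x)|=\frac{\int u^2e^{-u|x|}h(u)\,du}{\int ue^{-u|x|}h(u)\,du}\le\frac{\int u^2h(u)\,du}{\int uh(u)\,du}=\frac{\Gamma(3t)}{a\,\Gamma(2t)}\le\frac Ca\to0.$$

Given $Y,\kappa,\omega$, the paired coefficients are independent of the others. Their law is a bivariate normal tilted by a function whose logarithm has vanishing Lipschitz constant. As in Appendix D.2, the tilt is negligible in total variation. The posterior of $\beta_i$ therefore merges with a normal law centered at the *unrestricted* least squares estimate, with variance $25/(16n)$.

The proof of (22) applies with $\mathcal E'$ in place of $\mathcal E$, so the same holds for $\beta_i^{plus}$. Its median differs from unrestricted least squares by $o_{\mathbb P}(n^{-1/2})$. That estimator is normal with mean $\beta_i^o$ and variance $\{n(1-9/25)\}^{-1}=25/(16n)$, while $\mathrm{sd}_i^2=1/n$. ∎
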